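\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\define}{\coloneqq}
\newcommand{\lfp}{\mathbf{lfp}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\OB}[1]{\mathsf{OB}_{\OO,#1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\at}{\operatorname{at}}
\newcommand{\add}{\mathit{add}}
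\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}

\title{A Universal Hierarchy for Eliminating Unintended Stable Fixpoints by Monotone Modular Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximators for hybrid reasoning systems have been strengthened several times, notably by giving stable revision a memory, so that unintended fixpoints less often hide the well-founded model. We determine how far this can go on finite powerset lattices for refinements that meet three conditions. They are computed by polynomial-size monotone circuits with calls to the given approximator. They preserve the exact stable fixpoints of every approximator, consistent or not. They lose no inference when atoms are renamed or an independent component is added. We define a hierarchy of such refinements, \emph{staged lookahead}, whose $k$th level considers $k$ atoms at a time together with the stages at which they are derived. We prove, with no complexity assumption, that the hierarchy is universal: every such refinement of size $O(N^c)$ on $N$ atoms is subsumed on every input by level $\lfloor c\rfloor$, whatever it keeps in memory. For a natural approximator of hybrid MKNF knowledge bases, this characterizes the classes whose well-founded models these refinements can reach, and it yields a polynomial-time solvable class on which all of them fail.
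\end{abstract}

\section{Introduction}\label{section-introduction}

Approximation fixpoint theory (AFT) obtains the semantics of a nonmonotonic logic from an approximator by stable revision~\cite{dmt}. For logic programs, the least stable fixpoint is the well-founded model. When rules are combined with a classical theory, as in hybrid MKNF knowledge bases~\cite{motik}, stable revision may stop at a fixpoint that is not a model at all. Such a fixpoint is called \emph{unintended}. Some incompleteness is to be expected, because deciding whether a three-valued model exists is NP-hard even for tractable ontologies~\cite{liuyou17}.

The response has been a sequence of stronger operators. The alternating construction of Knorr et al.~\cite{knorr} was followed by the well-founded operators of Ji et al.~\cite{ji} and the approximator of Liu and You~\cite{liuyou22}. Killen and You~\cite{killen} then proposed a general method: enlarge the lattice so that the approximator remembers earlier results. Their \emph{recurrent approximators} store the atoms already found to be false, and they suggest lookahead as the next step. A recent procedure of Sheela et al.~\cite{sheela} applies unit propagation and resorts to guess-and-check when that fails.

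\begin{example}\label{example-running}
The following knowledge base closes the paper of Killen and You. Its ontology is $\neg a$ and its rules are
\begin{align*}
&\bfK b\leftarrow\Not b'. &&\bfK c\leftarrow\Not c'. &&\bfK a\leftarrow\bfK b,\ \bfK c.\\
&\bfK b'\leftarrow\Not b. &&\bfK c'\leftarrow\Not c. &&\bfK a\leftarrow\Not b.
\end{align*}
Both rules for $a$ must have false bodies. Hence there is just one model, in which $b$ and $c'$ are true and the other atoms are false. The recurrent approximator of~\cite{killen} leaves $b,b',c,c'$ undefined.
\end{example}

One more inference rule would handle this example, and another example would then call for another rule. We ask where this process leads. An approximator could store a polynomial amount of information of any kind: older bounds, the outcomes of hypothetical computations, auxiliary atoms, or counters. Which unintended fixpoints can be eliminated in this way, and what is worth storing?

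We answer both questions for refinements that are \emph{monotone}, \emph{sound} and \emph{modular}. The first condition says that the refinement is built from monotone operations and calls to the given approximator. The second says that it preserves the exact stable fixpoints of every approximator, where, as in~\cite{killen}, approximators need not be symmetric or consistent. The third says that inferences survive the renaming of atoms and the addition of an independent component. We define operators $\Lambda_1,\Lambda_2,\dots$ and prove the following for finite sets of atoms (Theorem~\ref{universal}).\footnote{The proofs are in Appendix~\ref{appendix}.}

\begin{quote}
Each $\Lambda_k$ is a monotone, sound and modular refinement of polynomial size. Every monotone, sound and modular refinement of size $O(N^c)$ on $N$ atoms infers, on every input, only what $\Lambda_{\lfloor c\rfloor}$ infers.
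\end{quote}

The operator $\Lambda_k$ looks ahead on $k$ atoms. It considers their truth values and also the stages at which the inner iteration of stable revision derives them. Level~1 gives the ordinary well-founded fixpoint when that fixpoint is consistent. Level~2 solves Example~\ref{example-running}. The theorem reduces a question about all future refinements of this kind to a question about one explicit hierarchy, and a single combinatorial object can show that all refinements of a given size miss an inference. It makes no claim about arbitrary polynomial-time algorithms. Indeed, we use it to find knowledge bases that Gaussian elimination solves and these refinements do not.

Several ingredients come from elsewhere. The definition of $\Lambda_k$ combines $k$-consistency, in its pebble-game form~\cite{kolaitis}, with the level mappings of logic programming~\cite{fages}. Bessiere et al.~\cite{bessiere} showed that polynomial clausal decompositions of propagators correspond to monotone circuits. Our lower bound uses Razborov's approximation method~\cite{razborov,alon} and the copying construction of the theorems that lift resolution width to monotone circuit size~\cite{garg,lovett,rezende}. These theorems are the closest earlier results, and for an approximator that merely lists short clauses our bound is a variant of them. The general case has two further difficulties. A call to the approximator reads all atoms at once and may be used to detect unfounded sets. Also, stages range over an infinite domain, so it is not evident that $\Lambda_k$ is computable at all. We handle the first by extending the approximation method to calls. For the second we adapt an exponential spacing argument that Exibard et al.~\cite{exibard} used for register automata.

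Section~\ref{section-prelim} fixes notation and Section~\ref{section-schemes} defines the class of refinements. Section~\ref{section-main} introduces the hierarchy and states the main theorem. Section~\ref{section-mknf} recalls hybrid MKNF knowledge bases, and Section~\ref{section-application} applies the theorem to them.

\section{Preliminaries}\label{section-prelim}

Sets of atoms are finite and nonempty, and $[m]=\{1,\dots,m\}$. We identify a partial map $p$ with its graph, so $|p|$ is the size of its domain. A \emph{literal} over $\Sigma$ is $a$ or $\neg a$ with $a\in\Sigma$, and $\at\ell$ is the atom of the literal $\ell$.

An \emph{approximation} is any pair $(T,P)$ of subsets of $\Sigma$, the true and the possibly true atoms. It is \emph{consistent} if $T\subseteq P$. The precision order is given by $(T,P)\preceq_p(T',P')$ iff $T\subseteq T'$ and $P'\subseteq P$. We identify $(T,P)$ with the set of literals
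\[
T\cup\{\neg a\mid a\in\Sigma\setminus P\},
\]
so that $\preceq_p$ becomes inclusion. Numerical subscripts denote projections of tuples.

Following~\cite{killen}, an \emph{approximator} over $\Sigma$ is any $\preceq_p$-monotone operator $A$ on approximations. Its \emph{stable revision operator} is
\[
S(A)(T,P)\define\big(\lfp A(\cdot,P)_1,\ \lfp A(T,\cdot)_2\big).
\]
The fixpoints of $S(A)$ are the \emph{stable fixpoints} of $A$, and the least one is the \emph{well-founded fixpoint}. A set $Z\subseteq\Sigma$ is an \emph{exact stable fixpoint} if $(Z,Z)$ is a stable fixpoint. We take exact stable fixpoints as the objects to be preserved. Three-valued models are brought into this form in Section~\ref{section-application}.

A \emph{recurrent approximator}~\cite{killen} is a monotone operator $o$ on tuples $(T,F,U,P)$ of sets of atoms that satisfies $o(T,F,U,P)_{2,3}=(P^c,T^c)$. Here $^c$ is set complement, and precision grows when $T,F$ grow and $U,P$ shrink. Stable revision is defined as above, with the pair $(T,F)$ as lower bound and the pair $(U,P)$ as upper bound.

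\section{Refinement Schemes}\label{section-schemes}

A refinement receives an approximator $A$ and a set $I$ of assumed literals, and it returns a set of inferred literals. The set $I$ is empty when we look for a well-founded model. In a solver, it is the current partial assignment.

\begin{definition}
A \emph{refinement circuit} $C$ over $\Sigma$ is an acyclic circuit whose wires carry real numbers. A wire is \emph{on} if its value is at least $1$. Wires are created in three ways.
\begin{itemize}
\item There is one \emph{input} for each literal. It carries $1$ if the literal is in $I$ and $0$ otherwise.
\item A \emph{gate} applies a nondecreasing function $\mathbb{R}^2\to\mathbb{R}$ to two wires.
\item A \emph{call} reads one wire for each literal. If $X$ is the set of literals whose wires are on, the call writes $A(X)$ on $2|\Sigma|$ new wires, with values $0$ and $1$.
\end{itemize}
Each literal has a designated output wire, and $C(A)(I)$ is the set of literals whose output wires are on. The \emph{size} of $C$ is its number of wires.
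\end{definition}

An injection $f:\Sigma\to\Omega$ acts on literals in the obvious way. It \emph{embeds $A$ as a component} of an approximator $A'$ over $\Omega$ if $f^{-1}(A'(W))=A(f^{-1}(W))$ for every set $W$ of literals over $\Omega$.

\begin{definition}
A refinement circuit $C$ is \emph{sound} if $C(A)(I)\preceq_p(Z,Z)$ for every approximator $A$, every exact stable fixpoint $Z$ of $A$, and every $I\preceq_p(Z,Z)$.

A \emph{scheme} assigns a refinement circuit $C_\Sigma$ to each $\Sigma$. Its size is measured in terms of $N=|\Sigma|$. It is \emph{sound} if all of its circuits are. It is \emph{modular} if
\[
f\big(C_\Sigma(A)(I)\big)\subseteq C_\Omega(A')(f(I))
\]
for all $I$ whenever $f$ embeds $A$ as a component of $A'$.
\end{definition}

We usually omit the subscript $\Sigma$. Schemes are monotone by construction, and their circuits need not be effectively given. The well-founded fixpoint is computed by a sound modular scheme of polynomial size. So is the failed-literal test, which infers $\ell$ when closing $I$ and the complement of $\ell$ under $A$ gives a contradiction.

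Schemes also cover recurrent approximators with polynomial memory. Let $\Sigma^+\supseteq\Sigma$ contain polynomially many auxiliary atoms, with any meaning. Suppose one application of a recurrent approximator $o$ over $\Sigma^+$ is computed by polynomially many gates and calls to $A$. Its inputs are $I$ and a tuple, which is encoded by membership in $T,F$ and non-membership in $U,P$. Stable revision needs at most $4|\Sigma^+|$ outer rounds, each with two inner iterations of at most $2|\Sigma^+|$ steps. Unrolling them gives a refinement circuit of polynomial size for the part of $\lfp S(o)$ that concerns $\Sigma$. The same holds for any fixed nesting depth of fixpoints.

Conversely, the operator $G=C(A)$ yields a recurrent approximator through $o(T,F,U,P)_{1,4}\define G(U^c,F^c)$. Its stable fixpoints are the tuples $(T,P^c,T^c,P)$ with $G(T,P)=(T,P)$.

\section{Staged Lookahead}\label{section-main}

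A \emph{value} is a positive integer or $\infty$. A finite value $d$ says that an atom is true and is derived at step $d$ of the inner iteration for the upper bound. The value $\infty$ says that the atom is false.

Let $d$ be a value for the atom $b$, and let $e$ be a value. We say that $d$ \emph{refutes $b$ at stage $e$} if $d=\infty$, and that $d$ \emph{refutes $\neg b$ at stage $e$} if $d<e$. It \emph{falsifies} a literal if it refutes it at stage $\infty$. A partial map $p$ falsifies $\ell$ if $p(\at\ell)$ is defined and falsifies $\ell$. For a set $\HH$ of partial maps from atoms to values, put
\[
V_p(b)\define\{d\mid p\cup\{b\mapsto d\}\in\HH\}.
\]

\begin{definition}\label{family}
Let $k\ge1$. A \emph{$k$-family} for $(A,I)$ is a finite set $\HH$ of partial maps of size at most $k$ from $\Sigma$ to values such that
\begin{enumerate}[\rm(H1)]
\item $\HH$ is closed under restrictions,
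\end{enumerate}
and, for every $p\in\HH$ with $|p|<k$,
\begin{enumerate}[\rm(H1)]
\setcounter{enumi}{1}
\item $V_p(b)\ne\emptyset$ for every atom $b$;
\item for every set $X$ of literals, if $\ell\in I\cup A(X)$ and $e\in V_p(\at\ell)$ falsifies $\ell$, then some $\lambda\in X$ is refuted at stage $e$ by a value in $V_p(\at\lambda)$.
\end{enumerate}
\emph{Staged lookahead} at level $k$ returns the set $\Lambda_k(A)(I)$ of literals that are falsified by no member of any $k$-family for $(A,I)$.
\end{definition}

Condition (H3) has a familiar reading. Call $p\in\HH$ with $|p|<k$ a \emph{context}, and define
\[
T_p\define\{b\mid\infty\notin V_p(b)\},\qquad
P^e_p\define\{b\mid d<e\text{ for some }d\in V_p(b)\}.
\]
The approximation $(T_p,P_p^e)$ consists of the literals that no available value refutes at stage $e$. Since $A$ is monotone, (H3) says that no member of $\HH$ falsifies a literal of $I$ and that, in every context,
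\begin{equation}\label{bounds}
A(T_p,P_p^\infty)_1\subseteq T_p
\qquad\text{and}\qquad
a\in A(T_p,P_p^e)_2\ \text{ for all finite }e\in V_p(a).
\end{equation}
Thus the true atoms are closed under derivation, and each possible atom is supported by atoms that may come earlier.

\begin{proposition}\label{basic}
Each $\Lambda_k$ satisfies the soundness and modularity conditions, and $I\subseteq\Lambda_k(A)(I)\subseteq\Lambda_{k+1}(A)(I)$. Moreover, $\Lambda_1(A)(\emptyset)$ is the well-founded fixpoint of $A$ if that fixpoint is consistent, and the set of all literals otherwise.
\end{proposition}

Stages allow a case distinction to be made in the middle of an unfoundedness argument and then forgotten.

\begin{example}
Let $A$ be Fitting's approximator for the following program, where $i$ ranges over the integers modulo $n$:
\[
s_i\leftarrow\Not s_i'.\qquad s_i'\leftarrow\Not s_i.\qquad
v_i\leftarrow v_{i+1}.\qquad v_i\leftarrow s_i,\ \Not s_i.
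\]
If we assume $v_1$ and give truth values to any $n-1$ of the atoms $s_i$, the well-founded computation finds no conflict. The remaining $s_i$ keeps the whole cycle possible. Yet $\Lambda_2$ makes every $v_i$ false. Otherwise, let $e$ be the least finite value that some $2$-family gives to an atom $v_i$. Extend $\{v_i\mapsto e\}$ by a value $d$ for $s_i$. In the context $\{s_i\mapsto d\}$ the last rule cannot support $v_i$. By~\eqref{bounds}, $v_{i+1}$ then has a value below $e$, a contradiction.
\end{example}

Definition~\ref{family} places no bound on the values in a family. This matters for modularity, since a bound that depended on $|\Sigma|$ would change when a component is added. Nevertheless, each level is tractable.

\begin{theorem}\label{polynomial}
For each fixed $k$, $\Lambda_k$ is computed by a scheme of polynomial size whose gates are conjunctions, disjunctions and constants. Its circuits can be constructed in polynomial time.
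\end{theorem}

Next we show that any inference beyond level $k$ is expensive as soon as it must be made wherever $A$ occurs. For $x:\Sigma\to[m]$, define $f_x:\Sigma\to\Sigma\times[m]$ by $f_x(a)=(a,x(a))$. Let $A^x(W)\define f_x(A(f_x^{-1}(W)))$. This approximator acts as $A$ on the selected atoms and infers nothing about the others.

\begin{theorem}\label{cost}
Fix $A$, $I$, $k\ge1$ and a literal $\ell_0\notin\Lambda_k(A)(I)$. There is a constant $t$ such that the following holds for all sufficiently large $m$. If $C$ is a sound refinement circuit over $\Sigma\times[m]$ and
\[
f_x(\ell_0)\in C(A^x)(f_x(I))\quad\text{for every }x:\Sigma\to[m],
\]
then $C$ has size at least $m^{k+1}/(\log m)^t$.
\end{theorem}

These results combine into our main theorem.

\begin{theorem}[Universality]\label{universal}
Each $\Lambda_k$ is computed by a sound modular scheme of polynomial size. Conversely, if $C$ is a sound modular scheme of size $O(N^c)$ with $c\ge1$, then
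\[
C(A)(I)\preceq_p\Lambda_{\lfloor c\rfloor}(A)(I)
\]
for every approximator $A$ over a finite set of atoms and every $I$.
\end{theorem}

Although the hypothesis on size is asymptotic, the conclusion holds for every single approximator, however small.

\begin{remark}
The exponent in Theorem~\ref{cost} is exact when $A$ never returns a negative literal. Stages are then irrelevant, so $\Lambda_k(A)(I)$ can be read from the greatest family with values in $\{1,\infty\}$. This family is found by repeatedly deleting maps that violate (H1), (H2), or (H3) with $\ell$ positive or in $I$. These deletions are sound for every approximator, and one round has size $O(N^k)$. On the copies $A^x$, a number of rounds independent of $m$ suffices. An inference that first appears at level $k\ge2$ therefore costs $m^k$, up to polylogarithmic factors.
\end{remark}

\section{Hybrid MKNF Knowledge Bases}\label{section-mknf}

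A \emph{knowledge base} $\KB$ consists of an ontology $\OO$, read as a first-order theory, and finitely many ground rules
\[
\bfK h\leftarrow\bfK p_1,\dots,\bfK p_i,\ \Not n_1,\dots,\Not n_j.
\]
For such a rule $r$ we write $\mathit{head}(r)=h$, $\mathit{body}^+(r)=\{p_1,\dots,p_i\}$ and $\mathit{body}^-(r)=\{n_1,\dots,n_j\}$. Let $\KA$ be the set of atoms in the rules, and let $\OB{X}=\OO\cup X$ for $X\subseteq\KA$.

We use the three-valued semantics of Knorr et al.~\cite{knorr} in the form given in~\cite{killen}. An \emph{interpretation pair} $(\mathcal M,\mathcal N)$ consists of sets of first-order interpretations with $\emptyset\ne\mathcal N\subseteq\mathcal M$. It \emph{induces} $(T,P)$, where $T$ and $P$ contain the atoms of $\KA$ that hold throughout $\mathcal M$ and throughout $\mathcal N$, respectively. Then $\bfK a$ is true if $a\in T$, false if $a\notin P$, and undefined otherwise, and $\Not a$ has the opposite truth value.

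A pair $(\mathcal M',\mathcal N')$ \emph{satisfies $\KB$ relative to} $(\mathcal M,\mathcal N)$ if $\OO$ holds throughout $\mathcal M'$ and the head of each rule is at least as true as its body. Here $\bfK$ is evaluated in $(\mathcal M',\mathcal N')$ and $\Not$ in $(\mathcal M,\mathcal N)$. The pair $(\mathcal M,\mathcal N)$ is a \emph{model} if it satisfies $\KB$ relative to itself and no componentwise larger pair satisfies $\KB$ relative to it. We also call the induced approximation a model. The \emph{well-founded model} is the $\preceq_p$-least model, if there is one.

For $X,Y\subseteq\KA$, define $\Gamma(Y)\define\lfp\add(\cdot,Y)$, where
\begin{align*}
\add(X,Y)\define{}&\{a\in\KA\mid\OB{X}\models a\}\\
&\cup\{\mathit{head}(r)\mid\mathit{body}^+(r)\subseteq X,\ \mathit{body}^-(r)\cap Y=\emptyset\}.
\end{align*}
The following is a form of Liu and You's characterization of models~\cite{liuyou17}.

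\begin{lemma}\label{models}
$(T,P)$ is a model iff $T\subseteq P$, $\OB{P}$ is consistent, $T=\Gamma(P)$ and $P=\Gamma(T)$.
\end{lemma}

\section{Staged Lookahead for Knowledge Bases}\label{section-application}

To make three-valued models exact, we double the atoms, as Janhunen et al.~\cite{janhunen} do for partial stable models. Let $\Sigma_\KB$ contain a new atom $\bot$ and, for each $a\in\KA$, atoms $a^\Box$ (``$a$ is true'') and $a^\Diamond$ (``$a$ is possibly true''). For $X\subseteq\Sigma_\KB$, write $X^\Box=\{a\mid a^\Box\in X\}$ and $X^\Diamond=\{a\mid a^\Diamond\in X\}$. Define
\begin{align*}
G(X,Y)&\define\{a^\Box\mid a\in\add(X^\Box,Y^\Diamond)\}\cup\{a^\Diamond\mid a\in\add(X^\Diamond,Y^\Box)\},\\
A_\KB(X,Y)_1&\define G(X,Y)\cup\{a^\Diamond\mid a\in X^\Box\}\cup\{\bot\mid\OB{X^\Diamond}\text{ is inconsistent}\},\\
A_\KB(X,Y)_2&\define G(Y,X).
\end{align*}
One application of $A_\KB$ takes $O(|\KA|)$ entailment tests.

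\begin{proposition}\label{exact}
$A_\KB$ is an approximator, and $Z\mapsto(Z^\Box,Z^\Diamond)$ is a bijection from its exact stable fixpoints to the models of $\KB$.
\end{proposition}

A scheme $C$ now acts on approximations over $\KA$. We put
\[
C[\KB](T,P)\define(X^\Box,Y^\Diamond),\quad\text{where }(X,Y)=C(A_\KB)\big(\{a^\Box\mid a\in T\}\cup\{\neg a^\Diamond\mid a\notin P\}\big).
\]
If $C$ is sound, every model above $(T,P)$ is above $C[\KB](T,P)$. We say that $C$ \emph{eliminates} $(T,P)$ if $C[\KB](T,P)\not\preceq_p(T,P)$. In that case $(T,P)$ is not a model, and $C$ supplies a literal with which to move past it. We say that $C$ \emph{solves} $\KB$ if $C[\KB](\emptyset,\KA)$ is a model. For sound $C$ this model is the well-founded one.

\begin{corollary}\label{classes}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For fixed $k$, $\Lambda_k[\KB]$ is computable in polynomial time with an entailment oracle for $\OO$. If $k>|\Sigma_\KB|$, then $\Lambda_k[\KB](\emptyset,\KA)$ is the greatest lower bound of the models of $\KB$.
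\item Every approximation eliminated by a sound modular scheme of size $O(N^c)$ is eliminated by $\Lambda_{\lfloor c\rfloor}$.
\item A class of knowledge bases is solved by some sound modular scheme of polynomial size iff it is solved by some $\Lambda_k$.
\end{enumerate}
\end{corollary}

We next locate Killen and You's recurrent approximator $\Phi$ in the hierarchy. Its first component is $\add(T,P)$. Its fourth is $\add(P,T)$ without the \emph{extracted} atoms. An atom $a$ is extracted in two cases:
\begin{itemize}
\item some rule $r$ has $\{\mathit{head}(r)\}\cup\mathit{body}^-(r)\subseteq F$ and $\mathit{body}^+(r)\subseteq T\cup\{a\}$;
\item for some $B\subseteq F$ admitted by a given monotone \emph{filter}, $\OB{P}\cup\neg B$ is consistent and $\OB{T}\cup\neg B\models\neg a$, where $\neg B=\{\neg b\mid b\in B\}$.
\end{itemize}

\begin{proposition}\label{leveltwo}
If the filter admits only sets with at most one element, then $(\lfp S(\Phi))_{1,4}\preceq_p\Lambda_2[\KB](\emptyset,\KA)$.
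\end{proposition}

\begin{remark}
Larger sets are allowed in~\cite{killen}, but they can remove models. Take $\OO=\{a\supset b_1\lor b_2\}$, the fact $\bfK a$, and the rules $\bfK b_i\leftarrow\bfK b_i$ for $i=1,2$. Then $(\{a\},\{a\})$ is a model. At this model, the set $B=\{b_1,b_2\}$ extracts $a$ in the first step of the inner iteration, where $P=\emptyset$. The new upper bound is therefore empty.
\end{remark}

\begin{example}
Consider a nonempty $2$-family for Example~\ref{example-running}. By~\eqref{bounds}, $\bot$ has no finite value, so no context $p$ has $a^\Diamond\in T_p$. This excludes finite values for $a^\Diamond$. It also excludes the context $\{b^\Box\mapsto\infty\}$, by the rule $\bfK a\leftarrow\Not b$. Hence $b^\Box$ and $b^\Diamond$ are in $T_\emptyset$. The other rule for $a$ now excludes finite values for $c^\Diamond$. Finally, \eqref{bounds} makes $c'$ true and $b'$ false. Thus $\Lambda_2$ solves the example.
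\end{example}

No level is the last. Let $E$ be a nonempty system of linear equations modulo~$2$ with three variables each. The knowledge base $\KB_E$ has the rules
\[
\bfK z\leftarrow\Not z'.\qquad\bfK z'\leftarrow\Not z.\qquad
\bfK x_{v,c}\leftarrow\Not x_{v,1-c},\ \Not z.
\]
where $v$ ranges over the variables and $c\in\{0,1\}$. For each equation and each assignment $c_1,c_2,c_3$ to its variables $v_1,v_2,v_3$ that violates it, the ontology contains the Horn clause $\neg(x_{v_1,c_1}\land x_{v_2,c_2}\land x_{v_3,c_3})$.

\begin{theorem}\label{parity}
If $E$ is unsolvable, $(\{z\},\{z\})$ is the only model of $\KB_E$. If $E$ is solvable, $\KB_E$ has no well-founded model. Thus Gaussian elimination decides whether the well-founded model exists and finds it. However, no sound modular scheme of polynomial size solves $\KB_E$ for all unsolvable $E$.
\end{theorem}

\section{Summary}

We determined the limit of sound, modular, polynomial-size monotone refinement of approximators on finite powerset lattices. Whatever such a refinement stores, its conclusions follow from considering a bounded number of atoms together with their derivation stages. The bound is at most the exponent of its size, and each bounded level is itself a refinement of the same kind. For hybrid MKNF knowledge bases accessed through $A_\KB$, this characterizes the classes whose well-founded models can be reached. By Corollary~\ref{classes}(i) and Theorem~\ref{parity}, none of these refinements is the most precise, but each is subsumed by a level of one hierarchy.

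\section{Future Work}

The polynomial in Theorem~\ref{polynomial} comes from a general construction for parity games and has high degree. We do not know the least size of a scheme for $\Lambda_k$. Our lower bound uses soundness for approximators that are not consistent, so it does not cover methods whose correctness depends on symmetry or on the syntax of a particular logic. Theorem~\ref{parity} suggests linear algebra as a first ingredient for a hierarchy that goes beyond monotone refinement.

\appendix
\section{Appendix: Proofs}\label{appendix}

\subsection*{Proof of Proposition~\ref{basic}}

Let $Z$ be an exact stable fixpoint with $I\preceq_p(Z,Z)$. Put $Z_0=\emptyset$ and $Z_{i+1}=A(Z,Z_i)_2$. Let $y(a)$ be the least $i$ with $a\in Z_i$, and let $y(a)=\infty$ for $a\notin Z$. Take for $\HH$ the restrictions of $y$ of size at most $k$. In every context, $T_p=P_p^\infty=Z$ and $P^e_p=Z_{e-1}$ for finite $e$. Since $A(Z,Z)_1=Z$, condition~\eqref{bounds} holds. So $\HH$ is a $k$-family, and its members falsify every literal outside $(Z,Z)$. This proves soundness.

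Suppose $f$ embeds $A$ as a component of $A'$. Given a $k$-family for $(A',f(I))$, keep the members with domain inside $f(\Sigma)$ and pull them back along $f$. Conditions (H1) and (H2) are inherited. So is (H3), because $\ell\in A(X)$ implies $f(\ell)\in A'(f(X))$. Hence $f(\ell)\notin\Lambda_k(A')(f(I))$ implies $\ell\notin\Lambda_k(A)(I)$, which is modularity.

Taking $p=\emptyset$ and $X=\emptyset$ in (H3) gives $I\subseteq\Lambda_k(A)(I)$. The members of size at most $k$ of a $(k+1)$-family form a $k$-family, which gives the second inclusion.

For a nonempty $1$-family, $(T,P)=(T_\emptyset,P_\emptyset^\infty)$ is consistent by (H2). By~\eqref{bounds}, $\lfp A(\cdot,P)_1\subseteq T$, and induction on values gives $P\subseteq\lfp A(T,\cdot)_2$. So $(T,P)$ is a prefixpoint of $S(A)$ and lies above the well-founded fixpoint. Conversely, suppose the well-founded fixpoint $(T,P)$ is consistent. Give each $a\notin T$ the value $\infty$, and give each $a\in P$ the step at which it enters $\lfp A(T,\cdot)_2$. This defines a $1$-family with $(T_\emptyset,P_\emptyset^\infty)=(T,P)$. \qed

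\subsection*{Proof of Theorem~\ref{polynomial}}

We use three standard facts~\cite{emerson,gtw}. The complement of the language of a nondeterministic B\"uchi automaton is accepted by a deterministic parity automaton. In a finite parity game, one of the players has a positional winning strategy from any given node. The winning region of a player is obtained from the one-step predecessor operator and the priority classes by unions, intersections and nested least and greatest fixpoints, with one level of nesting per priority.

\paragraph{A game.}
A \emph{position} is a partial map $q:\Sigma\to\mathbb Q\cup\{\infty\}$ of size at most $k$. Refutation is defined for rational values as for integers. In each round, Spoiler chooses $p\subseteq q$ with $|p|<k$ and makes one of three moves.
\begin{itemize}
\item He \emph{passes}. The next position is $p$.
\item He \emph{asks} for an atom $b$. Duplicator chooses a value $d$ for it.
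\item He \emph{challenges} with $(\ell,X)$, where $\ell\in I\cup A(X)$ and $q$ falsifies $\ell$. Duplicator chooses $\lambda\in X$ and a value $d$ for $b=\at\lambda$ that refutes $\lambda$ at stage $q(\at\ell)$.
\end{itemize}
In the last two cases $p\cup\{b\mapsto d\}$ must be a map, and it is the next position. A \emph{thread} in a play $q_0,q_1,\dots$ is a nonincreasing or nondecreasing sequence $v_i,v_{i+1},\dots$ in which each $v_j$ is a finite value of $q_j$. Duplicator loses if she cannot answer or if some thread has infinitely many strict steps. Otherwise she wins.

The \emph{type} of a position is its class under order automorphisms of $\mathbb Q$. There are $O(N^k)$ types. The \emph{letter} of a step from $q$ to $q'$ records how the finite values of $q$ and $q'$ interleave, so the alphabet depends only on $k$. The rules are invariant under automorphisms. For each atom, Duplicator has at most $2k+2$ answers up to automorphisms that fix the values of $q$, and each of them determines the letter and the next type.

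A B\"uchi automaton reading the letters can guess a thread with infinitely many strict steps, by tracking the index of its value among the current values. Fix a deterministic parity automaton for the absence of such a thread. It depends only on $k$. A \emph{node} is a type together with a state of this automaton. We obtain a parity game with $O(N^k)$ nodes between rounds and a constant number of priorities.

\paragraph{Solving the game.}
For a set $W$ of nodes, let $\mathit{Pre}(W)$ contain the nodes at which Spoiler has a move all of whose answers lead into $W$. Passes and questions contribute disjunctions of conjunctions of the wires that encode $W$. For challenges, fix a node, a choice of $p$, and a falsified literal $\ell$. Let $X_W$ be the set of literals $\lambda$ such that every legal answer using $\lambda$ leads into $W$. Membership in $X_W$ is a conjunction of wires. Spoiler needs some $X\subseteq X_W$ with $\ell\in I\cup A(X)$. By monotonicity this exists iff $\ell\in I\cup A(X_W)$, which takes one call.

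Thus $\mathit{Pre}$ has a circuit of polynomial size. Unrolling the constantly many nested fixpoints gives a circuit for Spoiler's winning region, constructible in polynomial time. It remains to prove the following claim, in which the choice among finite values $e$ is immaterial.

\medskip\noindent
\emph{Claim.} Let $e$ be a value for $a=\at\ell$ that falsifies $\ell$. Then $\ell\notin\Lambda_k(A)(I)$ iff Duplicator wins from $\{a\mapsto e\}$.

\paragraph{From a family to a strategy.}
Suppose a member of a $k$-family $\HH$ falsifies $\ell$. By (H1) we may assume $\{a\mapsto e\}\in\HH$. Duplicator keeps the position in $\HH$, using (H1) for passes and (H2) for questions. In a challenge $(\ell',X)$, (H1) gives $q(\at\ell')\in V_p(\at\ell')$, so (H3) supplies an answer. Since $\HH$ has finitely many values, every thread has finitely many strict steps.

\paragraph{From a strategy to a family.}
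Let $\sigma$ be a positional strategy that wins from the initial node. Let $\mathcal V$ be the set of nodes reachable under $\sigma$, and put $B=k|\mathcal V|$. A \emph{configuration} is a position with an automaton state whose node lies in $\mathcal V$. For a finite value $v$ of a configuration, let $\down(v)$ be the largest number of strict steps in a nonincreasing thread that starts at $v$, over all finite plays from this configuration that follow $\sigma$. Define $\up(v)$ likewise for nondecreasing threads. These numbers depend only on the node and the index of $v$.

Both numbers are at most $B$. Otherwise a pair of node and index would repeat along a thread, with a strict step in between. Spoiler could reach that node and repeat the segment forever, which would defeat $\sigma$.

Consider a step that follows $\sigma$. Let $v$ be a finite value before it and $v'$ a finite value after it, and mark the new numbers by primes. Prefixing $v$ to a thread shows that
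\begin{equation}\label{threads}
v'\le v\ \Rightarrow\ \down'(v')\le\down(v),\qquad
v'\ge v\ \Rightarrow\ \up'(v')\le\up(v),
\end{equation}
with strict conclusions when $v'\ne v$.

Put $R=2^{2B+2}$. Call a configuration \emph{spaced} if its finite values are integers strictly between $0$ and $R$, and
\[
v-u\ \ge\ 2^{\up(u)+\down(v)}
\]
for all $u<v$ among these values and the endpoints $0,R$. Here we set $\up(0)=\down(R)=B+1$. The initial configuration is spaced if $e=\infty$, and otherwise we make it spaced by taking $e=R/2$.

We show that Duplicator can follow $\sigma$ and keep the configuration spaced. If a step introduces no new finite value, this follows from~\eqref{threads}. Otherwise $\sigma$ asks for one new value $w$ in a prescribed gap between the old ones. The numbers $\up'(w)$ and $\down'(w)$ do not depend on where in the gap $w$ is placed. Let $u$ be $0$ or an old value below the gap, and let $v$ be $R$ or an old finite value above it. By~\eqref{threads} and the bound $B$, we have $\up'(w)<\up(u)$ and $\down'(w)<\down(v)$. Therefore
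\[
2^{\up(u)+\down'(w)}+2^{\up'(w)+\down(v)}\ \le\ 2^{\up(u)+\down(v)}\ \le\ v-u .
\]
Choose $w=\max_u\big(u+2^{\up(u)+\down'(w)}\big)$. Then $w$ lies in the gap and is far enough from every such $u$ and $v$. The numbers $\up$ and $\down$ of the surviving values have not increased, so the new configuration is spaced.

Let $\HH$ be the set of positions of spaced configurations. It is finite and contains $\{a\mapsto e\}$. Passes give (H1) and questions give (H2). For (H3), suppose $\ell'\in I\cup A(X)$ and $e'\in V_p(\at\ell')$ falsifies $\ell'$. From a spaced configuration with position $p\cup\{\at\ell'\mapsto e'\}$, let Spoiler keep $p$ and challenge with $(\ell',X)$. Duplicator's answer is the required literal and value. So $\HH$ is a $k$-family, and the claim follows. \qed

\subsection*{Proof of Theorem~\ref{cost}}

Fix a $k$-family $\HH$ for $(A,I)$ with a member $\{a_0\mapsto e_0\}$ that falsifies $\ell_0$. Let $D$ be its finite set of values. Put $n=|\Sigma|$ and $\Omega=\Sigma\times[m]$. For a literal $\lambda$ over $\Sigma$, write $\lambda^j$ for its copy with atom $(\at\lambda,j)$. Set
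\[
r=\lceil(\ln m)^2\rceil,\qquad h=2^nk!\,r^k,\qquad Q=(h+1)^{2n+2}.
\]
Since $Q$ is polylogarithmic in $m$, it suffices to derive a contradiction, for large $m$, from the assumption that $C$ has size $s<m^{k+1}/(2Q)$.

\paragraph{Two kinds of runs.}
The \emph{$x$-run} is the computation of $C(A^x)(f_x(I))$. For $y:\Omega\to D$, define an approximator $B_y$ as follows. A literal $\ell$ over $\Omega$ belongs to $B_y(W)$ iff $y$ does not falsify $\ell$, or $y$ refutes some literal of $W$ at stage $y(\at\ell)$. This is monotone in $W$.

Let $Z_y=\{\omega\mid y(\omega)<\infty\}$. For $T\subseteq Z_y$ we have $B_y(T,Z_y)_1=Z_y$. Also, $B_y(Z_y,P)_2$ consists of those $\omega\in Z_y$ for which $P$ contains every atom of smaller value. By induction on values, $Z_y$ is an exact stable fixpoint of $B_y$. The \emph{$y$-run} is the computation of $C(B_y)(Z_y,Z_y)$. By soundness, it outputs no literal that $y$ falsifies.

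\paragraph{Terms and sunflowers.}
A \emph{term} is a partial map $\alpha:\Sigma\to[m]$ of size at most $k$. Write $y[\alpha]$ for the map $a\mapsto y(a,\alpha(a))$ on $\dom\alpha$. Let $\TT$ be the set of terms, and for $b\in\Sigma$ let
\[
\TT_b=\{\alpha\in\TT\mid|\dom\alpha\cup\{b\}|\le k\}.
\]
An \emph{$r$-sunflower} consists of $r$ distinct terms with a common domain whose pairwise intersections all equal one term, the \emph{core}. The sunflower lemma~\cite{erdos} states that more than $j!(r-1)^j$ sets of size $j$ include $r$ sets with equal pairwise intersections. Hence more than $h$ terms always include an $(r+1)$-sunflower.

Let $\mathcal U$ be $\TT$ or one of the sets $\TT_b$. A subset of $\mathcal U$ is \emph{closed in} $\mathcal U$ if it contains all extensions in $\mathcal U$ of its members and the cores of all its $r$-sunflowers. We need two bounds.
\begin{enumerate}[(a)]
\item A closed set has at most $h$ minimal terms. Otherwise they would include an $r$-sunflower, whose core would be a smaller member.
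\item A chain of closed sets has at most $h+1$ members. To see this, pick one new term at each strict step of the chain. These terms include no $(r+1)$-sunflower, since its first $r$ members would already generate the core, and hence the last member.
\end{enumerate}
Closures are taken in $\TT$ unless we say otherwise. We say that $x$ \emph{matches} a set of terms if it extends one of them.

\paragraph{Sets of terms for the wires.}
In circuit order, we assign to each wire $w$ and real number $\theta$ a closed set $\FF(w,\theta)$ that shrinks as $\theta$ grows. We abbreviate $\FF(w,1)$ to $\FF(w)$. For inputs and for wires written by calls we specify only $\FF(w)$. For these wires, $\FF(w,\theta)$ is $\TT$ if $\theta\le0$, is $\FF(w)$ if $0<\theta\le1$, and is empty if $\theta>1$.
\begin{itemize}
\item For the input $w$ of $\lambda^j$, the set $\FF(w)$ is the closure of the single term $\{\at\lambda\mapsto j\}$ if $\lambda\in I$, and is empty otherwise.
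\item For a gate $w=g(u,v)$, the set $\FF(w,\theta)$ is the closure of the union of the sets $\FF(u,\theta_1)\cap\FF(v,\theta_2)$ with $g(\theta_1,\theta_2)\ge\theta$.
\item Consider a call that reads the wire $u_{\lambda,j}$ for $\lambda^j$. For each literal $\lambda$ with atom $b$, let $\GG_\lambda$ be the closure in $\TT_b$ of
\[
\{\alpha\mid\alpha\in\FF(u_{\lambda,j})\text{ and }\alpha(b)=j\text{ for some }j\}.
\]
For a term $\beta$ with $|\beta|<k$, put $X_\beta=\{\lambda\mid\beta\in\GG_\lambda\}$. If the call writes $w$ for $\ell^i$, then $\FF(w)$ is the closure of the set of terms of the form $\beta\cup\{\at\ell\mapsto i\}$ with $|\beta|<k$ and $\ell\in A(X_\beta)$.
\end{itemize}

\paragraph{The $x$-runs.}
Call $x$ \emph{exceptional} if it extends one of the following partial maps.
\begin{enumerate}[(E1)]
\item A union of size greater than $k$ of a minimal term of some $\FF(u,\theta_1)$ and a minimal term of some $\FF(v,\theta_2)$, where $u,v$ are the arguments of a gate.
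\item A map $\alpha\cup\{\at\lambda\mapsto j\}$ of size greater than $k$, where $\alpha$ is minimal in $\FF(u)$, and $u$ is read for $\lambda^j$ by a call or is the output wire of $\lambda^j$.
\item For some call, a union of size at least $k$ formed from at most one minimal term of each $\GG_\lambda$.
\end{enumerate}
A uniformly random $x$ extends a given map of size $j$ with probability $m^{-j}$. By (a) and (b), (E1) has probability at most $(h+1)^2h^2m^{-k-1}$ per gate. Condition (E2) has probability at most $2nm\cdot h\,m^{-k-1}$ per call, and the same bound holds for the outputs. Condition (E3) has probability at most $(h+1)^{2n}m^{-k}$ per call. Each call creates $2nm$ wires, and there are $2nm$ inputs. The total probability is therefore at most $2sQm^{-k-1}<1$. Fix an $x$ that is not exceptional.

\medskip\noindent
\emph{Claim 1.} If $w\ge\theta$ in the $x$-run, then $x$ matches $\FF(w,\theta)$.

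\medskip
We use induction along the circuit. The case of inputs is immediate. For a gate, let $\theta_1,\theta_2$ be the values of its arguments. By induction, $x$ extends minimal terms of $\FF(u,\theta_1)$ and $\FF(v,\theta_2)$. As (E1) fails, their union is a term. It lies in both sets, and hence in $\FF(w,\theta)$.

Now suppose a call turns on the wire $w$ for $\ell^i$. Then $x(\at\ell)=i$ and $\ell\in A(X)$, where $X$ is the set of $\lambda$ for which $u_{\lambda,x(\at\lambda)}$ is on. By induction and the failure of (E2), $x$ matches $\GG_\lambda$ for every $\lambda\in X$. For each such $\lambda$ choose a minimal term of $\GG_\lambda$ that $x$ extends, and let $\beta$ be their union. As (E3) fails, $|\beta|<k$. So $\beta$ lies in every $\TT_b$, and therefore $X\subseteq X_\beta$. Thus $\ell\in A(X_\beta)$, and $x$ extends $\beta\cup\{\at\ell\mapsto i\}\in\FF(w)$. This proves Claim~1.

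\medskip
Let $i_0=x(a_0)$, and let $w_0$ be the output wire of $\ell_0^{i_0}$. This wire is on in the $x$-run. By Claim~1 and the failure of (E2), there is a term
\begin{equation}\label{witness}
\alpha_0\in\FF(w_0)\quad\text{with}\quad\alpha_0(a_0)=i_0.
\end{equation}

\paragraph{The $y$-runs.}
For each closure above, fix a way of building it by adding one term at a time. This uses at most $(m+1)^n$ sunflowers. By (b), a gate involves at most $(h+1)^2$ pairs of sets, and the collection of pairs in its union shrinks as $\theta$ grows. So a gate needs at most $(h+1)^2+1$ closures. In total, the number of sunflowers used is polynomial in $m$.

Call $y$ \emph{rich} if the following holds for every sunflower used, say with domain $\Delta$ and core $\gamma$: each map $q:\Delta\to D$ that extends $y[\gamma]$ equals $y[\alpha]$ for some member $\alpha$. Outside the core, different members refer to disjoint sets of atoms of $\Omega$. So a uniformly random $y$ fails for a given sunflower with probability at most
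\[
|D|^k\big(1-|D|^{-k}\big)^r=m^{-\omega(1)}.
\]
Hence $y$ is rich with probability $1-o(1)$.

\medskip\noindent
\emph{Claim 2.} Let $y$ be rich. If $\alpha\in\FF(w,\theta)$ and $y[\alpha]\in\HH$, then $w\ge\theta$ in the $y$-run.

\medskip
We first check that the closure steps preserve this property of $\alpha$. For extensions, this follows from (H1). Suppose $\gamma$ is the core of a sunflower with domain $\Delta$, and $y[\gamma]\in\HH$. By (H2), $y[\gamma]$ extends to some $q\in\HH$ with domain $\Delta$. By richness, $q=y[\alpha]$ for a member $\alpha$, and the property of $\alpha$ applies.

It therefore suffices to treat the generating terms, by induction along the circuit. For inputs, we use that no member of $\HH$ falsifies a literal of $I$. For gates, we use that $g$ is nondecreasing. For a call, we first prove the following statement about every $\alpha\in\GG_\lambda$, where $b=\at\lambda$.
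\begin{itemize}
\item[($*$)] If $q\in\HH$, $y[\alpha]\subseteq q$ and $b\in\dom q$, then there is a $j$ such that $y(b,j)=q(b)$ and $u_{\lambda,j}$ is on in the $y$-run.
\end{itemize}
For a generating term, take $j=\alpha(b)$ and use (H1) and the induction hypothesis. The statement clearly passes to extensions. Let $\gamma$ be the core of a sunflower in $\TT_b$ with domain $\Delta$, and let $q$ be as in ($*$) for $\gamma$. Restrict $q$ to $\dom\gamma\cup\{b\}$. Since $|\Delta\cup\{b\}|\le k$, this restriction extends to some $q'\in\HH$ with domain $\Delta\cup\{b\}$. Richness gives a member $\alpha$ with $y[\alpha]\subseteq q'$. Apply ($*$) to $\alpha$ and $q'$, and note that $q'(b)=q(b)$. This proves ($*$).

Now let $\alpha=\beta\cup\{a\mapsto i\}$ be a generating term for the wire of $\ell^i$, where $a=\at\ell$, and suppose $y[\alpha]\in\HH$. Put $p=y[\beta]$ and $e=y(a,i)$. Then $p$ is a context and $e\in V_p(a)$. If $e$ does not falsify $\ell$, then $B_y$ returns $\ell^i$ on any argument. Otherwise, since $\ell\in A(X_\beta)$, (H3) gives a literal $\lambda\in X_\beta$ with atom $b$ and a value $d\in V_p(b)$ that refutes $\lambda$ at stage $e$. Apply ($*$) to $\beta$ and $p\cup\{b\mapsto d\}$. It shows that the argument of the call contains a literal $\lambda^j$ with $y(b,j)=d$. By the definition of $B_y$, the call returns $\ell^i$. This proves Claim~2.

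\paragraph{Conclusion.}
Take $\alpha_0$ from~\eqref{witness}. By (H2), $\{a_0\mapsto e_0\}$ extends to some $q\in\HH$ with the domain of $\alpha_0$. A random $y$ has $y[\alpha_0]=q$ with probability at least $|D|^{-k}$, which does not depend on $m$. So for large $m$ some rich $y$ has this property. By Claim~2, the $y$-run outputs $\ell_0^{i_0}$. But $y(a_0,i_0)=e_0$ falsifies this literal, which contradicts soundness. \qed

\subsection*{Proof of Theorem~\ref{universal}}

The first statement is Proposition~\ref{basic} together with Theorem~\ref{polynomial}. For the second, put $k=\lfloor c\rfloor$ and suppose $\ell_0\in C(A)(I)\setminus\Lambda_k(A)(I)$. Each $f_x$ embeds $A$ as a component of $A^x$. By modularity, $C_{\Sigma\times[m]}$ satisfies the hypothesis of Theorem~\ref{cost} for every $m$. Its size is thus at least $m^{k+1}/(\log m)^t$ for large $m$. It is also $O(m^c)$, which is impossible because $c<k+1$. \qed

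\subsection*{Proof of Lemma~\ref{models}}

Let $(\mathcal M,\mathcal N)$ induce $(T,P)$, so that $T\subseteq P$. A pair $(\mathcal M',\mathcal N')$ that induces $(T',P')$ satisfies $\KB$ relative to $(\mathcal M,\mathcal N)$ iff $\OO$ holds throughout $\mathcal M'$, $\add(T',P)\subseteq T'$ and $\add(P',T)\subseteq P'$. Every such pair is therefore contained in $(\mathcal M^*,\mathcal N^*)$, the pair of the sets of first-order models of $\OB{\Gamma(P)}$ and $\OB{\Gamma(T)}$. Since $\Gamma(P)\subseteq\Gamma(T)$, this is an interpretation pair whenever $\mathcal N^*\ne\emptyset$. In that case it induces $(\Gamma(P),\Gamma(T))$ and satisfies $\KB$ relative to $(\mathcal M,\mathcal N)$.

Hence $(\mathcal M,\mathcal N)$ is a model iff it equals $(\mathcal M^*,\mathcal N^*)$. This shows that the conditions are necessary. If they hold, the sets of first-order models of $\OB{T}$ and $\OB{P}$ form a pair that induces $(T,P)$ and equals $(\mathcal M^*,\mathcal N^*)$. \qed

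\subsection*{Proof of Proposition~\ref{exact}}

The operator $G$ is monotone in its first argument and antitone in its second, so $A_\KB$ is an approximator. We have $A_\KB(Z,\cdot)_2=G(\cdot,Z)$. Its least fixpoint equals $Z$ iff $\bot\notin Z$, $Z^\Box=\Gamma(Z^\Diamond)$ and $Z^\Diamond=\Gamma(Z^\Box)$. Assume this. Since $A_\KB(\cdot,Z)_1$ contains $G(\cdot,Z)$ pointwise, its least fixpoint is $Z$ iff $A_\KB(Z,Z)_1\subseteq Z$. This holds iff $Z^\Box\subseteq Z^\Diamond$ and $\OB{Z^\Diamond}$ is consistent. Now apply Lemma~\ref{models}. \qed

\subsection*{Proof of Corollary~\ref{classes}}

The time bound follows from Theorem~\ref{polynomial}. If $k>|\Sigma_\KB|$, every member of a $k$-family extends to a total map $p$ in the family, and $p$ is a context. Let $Z$ be the set on which $p$ is finite. By~\eqref{bounds},
\[
Z\subseteq\lfp G(\cdot,Z)\subseteq\lfp A_\KB(\cdot,Z)_1\subseteq Z.
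\]
So $Z$ is an exact stable fixpoint. Together with soundness, this shows that $\Lambda_k(A_\KB)(\emptyset)$ consists of the literals that hold in all exact stable fixpoints. Part (i) follows by Proposition~\ref{exact}. Part (ii) is immediate from Theorem~\ref{universal}. For (iii), suppose a sound modular scheme of size $O(N^c)$ returns the well-founded model. Then $\Lambda_{\lfloor c\rfloor}$ is at least as precise by Theorem~\ref{universal}, and no more precise by soundness. The converse is the first statement of that theorem. \qed

\subsection*{Proof of Proposition~\ref{leveltwo}}

Take any nonempty $2$-family for $(A_\KB,\emptyset)$. Put $(X,Y)=(T_\emptyset,P_\emptyset^\infty)$ and $(T,P)=(X^\Box,Y^\Diamond)$. It suffices to show that $(T,P^c,T^c,P)$ is a prefixpoint of $S(\Phi)$. For then $(\lfp S(\Phi))_{1,4}\preceq_p(T,P)$ for every such family, and $\Lambda_2[\KB](\emptyset,\KA)$ is the greatest lower bound of these pairs.

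By (H1), (H2) and~\eqref{bounds}, we have $\bot\notin Y$, and every context $p$ satisfies
\[
X\cup A_\KB(T_p,P_p^\infty)_1\subseteq T_p\subseteq P_p^\infty\subseteq Y.
\]
The empty context gives $X^\Box\subseteq X^\Diamond$ and $\add(T,P)\subseteq T$. So the new lower bound is contained in $T$. The contexts $\{a^\Box\mapsto e\}$ with $e$ finite give $Y^\Box\subseteq P$.

For $a\in P$, choose a context $p=\{a^\Diamond\mapsto e\}$ with $e$ finite. Then $T\cup\{a\}\subseteq T_p^\Diamond$ and $(P_p^\infty)^\Box\subseteq P$. Hence $\OB{T\cup\{a\}}$ is consistent and $\add(T\cup\{a\},P)\subseteq P$. These two facts rule out the extraction of $a$ with $F=P^c$, whether by $B=\emptyset$, by a singleton $B$, or by a rule.

Finally, \eqref{bounds} gives $a\in\add((P_\emptyset^e)^\Diamond,T)$ for each finite $e\in V_\emptyset(a^\Diamond)$. By induction on $e$, every $a\in P$ enters the new upper bound. The two middle components are unchanged, so the tuple is a prefixpoint. \qed

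\subsection*{Proof of Theorem~\ref{parity}}

The ontology consists of negative clauses, so a set of atoms that is consistent with it entails no further atom. By Lemma~\ref{models}, $(\{z\},\{z\})$ is a model, and it is the only one with $z$ true. Let $(T,P)$ be a model with $z\notin T$. If $x_{v,0}\notin P$, then $x_{v,1}\in T\subseteq P$. Thus $P$ contains a value for every variable, and its consistency makes $E$ solvable. This proves the first statement.

A solution of $E$ gives a two-valued model with $z'$ true. A least model would then leave $z$ undefined. No $x_{v,c}$ would be true in it, so all of them would be possibly true, which contradicts the ontology. This proves the second statement.

By Corollary~\ref{classes}(iii), it remains to defeat each $\Lambda_k$. The unsolvable parity systems of Tseitin on cubic expanders have unbounded resolution width~\cite{bensasson}. By the characterization of width in~\cite{atserias}, there is therefore an unsolvable $E$ with a nonempty set $\mathcal B$ of partial assignments that has the following properties. It is closed under restrictions. No member violates an equation. Every member with fewer than $k+2$ variables extends within $\mathcal B$ to any further variable.

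Turn each $\beta\in\mathcal B$ into a partial map on $\Sigma_{\KB_E}$. Give the value $1$ to both copies of $z'$ and of each $x_{v,\beta(v)}$. Give the value $\infty$ to $\bot$ and to both copies of $z$ and of each $x_{v,1-\beta(v)}$. Let $\HH$ consist of the restrictions of these maps to at most $k$ atoms.

A context $p$ determines a member $\beta_p\in\mathcal B$ on the fewer than $k$ variables that it mentions. Call $c$ \emph{allowed} for $v$ if $\beta_p\cup\{v\mapsto c\}\in\mathcal B$. Every variable has an allowed value, which gives (H2). Either copy of $x_{v,c}$ lies in $P_p^\infty$ iff $c$ is allowed, and it lies in $T_p$ iff $1-c$ is not allowed.

We check~\eqref{bounds}. Since $\beta_p$ extends within $\mathcal B$ to the three variables of any equation, the set $T_p^\Box=T_p^\Diamond$ violates no clause. So it is consistent with the ontology and entails no further atom. In the lower component, the rule for $x_{v,c}$ fires only if $1-c$ is not allowed, and then its head is in $T_p$. The rule for $z$ does not fire, and both copies of $z'$ are in $T_p$. In the upper component, the rule for $z'$ fires, and so does the rule for $x_{v,c}$ whenever $c$ is allowed. These rules have empty positive bodies, so they support their heads at stage~$1$.

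Thus $\HH$ is a $k$-family that contains $\{z^\Box\mapsto\infty\}$. Hence $\Lambda_k$ does not make $z$ true, and it does not solve $\KB_E$. \qed

\end{document}
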